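# A SHORT PROOF AND A CORRECTION OF THE EMPIRICAL UNIFORM BOUND FOR HETEROSCEDASTIC METAMODELING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits Theorem 1 of Zhang and Chen (2022), a uniform confidence bound for stochastic kriging with estimated noise variances. As stated, for all sub-Gaussian noise and all replication numbers at which the bound is defined, the theorem is false, and we give two counterexamples. We prove the same bound, with no loss in width or confidence level, in two settings. The first is the one in which the original proof operates: sub-Gaussian noise and sufficiently many replications. Here the Cauchy–Schwarz inequality, Markov's inequality, and the law of large numbers suffice. The second is symmetric noise, including normal noise, at every replication number for which the bound is defined. Neither proof needs a confidence interval for the noise variances or a matrix perturbation argument.

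## 1 INTRODUCTION

Stochastic kriging (SK, Ankenman et al. 2010) predicts the mean response of a simulation from averages of replicated outputs, weighted by their precisions. When the noise variances are known, Kirschner and Krause (2018) provide a nominal error bound that holds at all inputs simultaneously. In practice the weights are estimated from the outputs that they multiply, and the nominal bound no longer applies.

Several bounds allow for unknown variances. Durand et al. (2018) use upper and lower variance estimates in homoscedastic kernel regression, and Makarova et al. (2021) substitute an upper confidence bound for a heteroscedastic variance function. Wang et al. (2026) obtain a finite-sample SK bound for normal noise and adaptive designs, using clipped sample variances and a correction factor. The bound studied here, due to Zhang and Chen (2022), keeps the ordinary plug-in predictor. Their proof, the only one we know of for this bound, combines the nominal bound, two time-uniform inequalities of Howard et al. (2021), a feature-space calculation, and eigenvalue perturbation. It takes the replication numbers to be sufficiently large, although the statement does not.

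In this paper, we show that the unrestricted statement is false, so that it has no proof, and we give short proofs of two corrected statements. Both reduce the bound to an estimate of one norm of the metamodel fitted to the noise alone. Section 2 states the bound and makes this reduction. Section 3 contains the two proofs. Section 4 presents the counterexamples and concludes.

## 2 REVIEW ON WEIGHTED LEAST SQUARES AND THE EMPIRICAL UNIFORM BOUND

Let $\mathscr H$ be the reproducing kernel Hilbert space of a kernel $K$ on $\mathscr X$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write $K_{\mathbf x}=K(\mathbf x,\cdot)$, and let $f\in\mathscr H$. Fix a finite or infinite sequence of design points $\mathbf x_i$ with replication numbers $n_i\ge2$. The outputs are $y_{ij}=f(\mathbf x_i)+\varepsilon_{ij}$, $j=1,\dots,n_i$, and all noise terms are independent. Let $\bar y_i$ and $\bar\varepsilon_i$ denote the averages at $\mathbf x_i$, and let $\widehat{\mathsf V}_i=(n_i-1)^{-1}\sum_j(y_{ij}-\bar y_i)^2$. Fix $\delta_1,\delta_2,\delta_3\in(0,1)$.

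**Assumption 1** The noise terms at $\mathbf x_i$ share one law, which satisfies $\mathbb Ee^{\lambda\varepsilon_{ij}}\le e^{\lambda^2\mathsf V_i/2}$ for all $\lambda\in\mathbb R$. The variance proxies $\mathsf V_i$ are bounded in $i$.

For the first $k$ design points, let $\mathbf K=(K(\mathbf x_i,\mathbf x_j))_{i,j\le k}$ and $\mathbf k(\mathbf x)=(K(\mathbf x,\mathbf x_i))_{i\le k}$. Given weights $w\in(0,\infty)^k$ and data $\mathbf z\in\mathbb R^k$, put $\mathbf D_w=\operatorname{diag}(w)$ and
$$
\begin{aligned}
(F_w\mathbf z)(\mathbf x)&=\mathbf k(\mathbf x)^\top(\mathbf K+\mathbf D_w^{-1})^{-1}\mathbf z,\\
\sigma_w^2(\mathbf x)&=K(\mathbf x,\mathbf x)-\mathbf k(\mathbf x)^\top(\mathbf K+\mathbf D_w^{-1})^{-1}\mathbf k(\mathbf x),\\
\beta_w^2&=\ln\det(\mathbf I+\mathbf D_w\mathbf K)-2\ln\delta_1 .
\end{aligned}
$$
The determinant equals $\det(\mathbf I+\mathbf K^{1/2}\mathbf D_w\mathbf K^{1/2})$, so $\beta_w$ is nondecreasing in each $w_i\ge0$. We have set the process variance $\tau^2$ to one. The general case follows on replacing $K$ by $\tau^2K$, which turns $\|f\|$ into $\tau^{-1}\|f\|_K$.

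The bound uses the weights given by the sample variance and by its lower and upper limits:
$$
p_i=\frac{n_i}{\widehat{\mathsf V}_i},\qquad
p_i^+=\frac{n_i\big(n_i-1+S_{\delta_2/k}(v_i)\big)}{W_i},\qquad
p_i^-=\frac{n_i\big(n_i-1-NM_{\delta_3/k}(v_i)\big)}{W_i}. \tag{1}
$$
Here $v_i=32(n_i-1)$, and $S$ and $NM$ are explicit positive functions recalled in Appendix A. The quantity $W_i$ is the sum of squared deviations of the $n_i$ outputs from the mean of the first $n_i-1$. If $d_i$ is the last of these deviations, then $(n_i-1)\widehat{\mathsf V}_i=W_i-d_i^2/n_i$ and $d_i^2\le W_i$. Hence
$$
(n_i-1)\widehat{\mathsf V}_i\le W_i\le n_i\widehat{\mathsf V}_i. \tag{2}
$$
Centering $W_i$ at $\bar y_i$ instead also satisfies (2) and changes nothing below.

Call $k$ *admissible* if the weights (1) are finite and positive, that is, if $\widehat{\mathsf V}_i>0$ and $n_i-1>NM_{\delta_3/k}(v_i)$ for all $i\le k$. For such $k$, (2) gives $p_i^-\le p_i\le2p_i^+$. With $\widehat\mu=F_p\bar{\mathbf y}$, the empirical uniform bound is
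$$
|\widehat\mu(\mathbf x)-f(\mathbf x)|\le\|f\|\,\sigma_p(\mathbf x)+\beta_{p^+}\,\sigma_{p^-}(\mathbf x). \tag{3}
$$
Let $\mathscr C$ be the event that (3) holds for all admissible $k$ and all $\mathbf x\in\mathscr X$. Theorem 1 of Zhang and Chen (2022) asserts that Assumption 1 implies $\mathbb P(\mathscr C)\ge1-\delta_1-\delta_2-\delta_3$.

**Remark 1** In their notation, $\sigma_p$, $\sigma_{p^-}$, and $\beta_{p^+}$ are $\widehat\sigma$, $\overline\sigma$, and $\widehat\beta_k$. We take $\widehat\beta_k$ and the levels $\delta_2/k$ and $\delta_3/k$ from their proof. Their display (7) differs in two ways. It doubles the log-determinant, which only widens the bound, and it omits the inverse on the lower variance matrix, which we regard as a misprint. The counterexamples in Section 4 apply with or without either change.

The next lemma is standard; its inner product appears, e.g., in Srinivas et al. (2010). Define
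$$
\langle g,u\rangle_w=\langle g,u\rangle+\sum_{i\le k}w_i\,g(\mathbf x_i)u(\mathbf x_i),
$$
with norm $\|\cdot\|_w$. For $g\in\mathscr H$, let $R_wg=g-F_w\mathbf g$, where $\mathbf g=(g(\mathbf x_i))_{i\le k}$.

**Lemma 1** For all $u\in\mathscr H$, $\mathbf z\in\mathbb R^k$, and $\mathbf x\in\mathscr X$,
$$
\langle F_w\mathbf z,u\rangle_w=\sum_{i\le k}w_iz_iu(\mathbf x_i),\qquad |u(\mathbf x)|\le\sigma_w(\mathbf x)\|u\|_w,\qquad \|R_wf\|_w\le\|f\|.
$$

*Proof.* By definition, $F_w\mathbf z=\sum_ia_iK_{\mathbf x_i}$ with $a_i+w_i(F_w\mathbf z)(\mathbf x_i)=w_iz_i$. Multiplying by $u(\mathbf x_i)$ and summing gives the identity. It follows that $\langle R_wg,u\rangle_w=\langle g,u\rangle$ for all $g$.

For $g=K_{\mathbf x}$, this reads $\langle R_wK_{\mathbf x},u\rangle_w=u(\mathbf x)$. In particular, $\|R_wK_{\mathbf x}\|_w^2=(R_wK_{\mathbf x})(\mathbf x)=\sigma_w^2(\mathbf x)$, and Cauchy–Schwarz gives the first inequality. For $g=f$, we get $\|R_wf\|_w^2=\langle f,R_wf\rangle\le\|f\|\|R_wf\|_w$. □

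Let $h=F_p\bar{\boldsymbol\varepsilon}$ be the metamodel fitted to the noise, so that $\widehat\mu-f=h-R_pf$. Lemma 1 gives $|R_pf(\mathbf x)|\le\|f\|\sigma_p(\mathbf x)$ and $|h(\mathbf x)|\le\|h\|_{p^-}\sigma_{p^-}(\mathbf x)$. Therefore (3) holds at every $\mathbf x$ as soon as
$$
\|h\|_{p^-}^2\le\beta_{p^+}^2. \tag{4}
$$
Lemma 1 also gives the identity from which we will derive (4):
$$
\|h\|_p^2=\sum_{i\le k}p_i\bar\varepsilon_i\,h(\mathbf x_i). \tag{5}
$$

## 3 MAIN RESULTS

Section 3.1 establishes (4) under Assumption 1 when the replication numbers are large. Section 3.2 establishes it for symmetric noise whenever the bound is defined. The two subsections are independent.

### 3.1 Empirical Uniform Bound for Large Replication Numbers

As the replication numbers grow, the left side of (4) stays bounded in probability while the right side diverges. This observation gives the following theorem.

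**Theorem 1** Let Assumption 1 hold. There are finite numbers $N_i$, each depending only on $i$, $\delta_1$, $K(\mathbf x_i,\mathbf x_i)$, and the noise law at $\mathbf x_i$, such that $\mathbb P(\mathscr C)\ge1-\delta_1$ whenever $n_i\ge N_i$ for all $i$.

*Proof.* The noise at $\mathbf x_i$ has mean zero and a finite variance $\omega_i$. We may assume $\omega_i>0$, since otherwise no $k\ge i$ is admissible. Put $\alpha_i=2^{-i-1}\delta_1$. By the law of large numbers, we can choose $N_i$ so that $n_i\ge N_i$ implies
$$
\mathbb P\big(\widehat{\mathsf V}_i\notin[\omega_i/2,2\omega_i]\big)\le\alpha_i
\quad\text{and, if }K(\mathbf x_i,\mathbf x_i)>0,\quad
\ln\Big(1+\frac{n_iK(\mathbf x_i,\mathbf x_i)}{4\omega_i}\Big)\ge\frac4{\alpha_i}.
$$
Markov's inequality gives $\mathbb P(n_i\bar\varepsilon_i^2>\omega_i/\alpha_i)\le\alpha_i$. Thus, with probability at least $1-\sum_i2\alpha_i\ge1-\delta_1$, every $i$ satisfies $p_i\bar\varepsilon_i^2\le2/\alpha_i$ and $p_i\ge n_i/(2\omega_i)$.

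On this event, let $k$ be admissible, and let $j\le k$ be the last index with $K(\mathbf x_j,\mathbf x_j)>0$. If there is none, then $h=0$ and (4) holds. Otherwise $h(\mathbf x_i)=0$ for $j<i\le k$, and Cauchy–Schwarz applied to (5) yields
$$
\|h\|_{p^-}^2\le\|h\|_p^2\le\sum_{i\le j}p_i\bar\varepsilon_i^2\le\frac4{\alpha_j}\le\ln\big(1+p_j^+K(\mathbf x_j,\mathbf x_j)\big)\le\beta_{p^+}^2 .
$$
The last two steps use $p_j^+\ge p_j/2$ and the monotonicity of $\beta_w$. □

**Remark 2** For a finite design, $N_0=\max_iN_i$ supplies a condition of the form $n_i>N_0$, which Zhang and Chen (2022) invoke before their inequality (11). Their $N_0$ depends on a tolerance $\varepsilon'$ that is later sent to zero, whereas ours is fixed, though far too large for practical use. Their (11) also infers $|\mathbf a^\top\mathbf E\mathbf b|\le\varepsilon'|\mathbf a^\top\mathbf b|$ from the smallness of the eigenvalues of a matrix $\mathbf E$. That inference can fail, for instance when $\mathbf a^\top\mathbf b=0$. Identity (5) makes it unnecessary.

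**Remark 3** The same argument applies to their metamodel-based bound (their Theorem 2) for fixed $k$, fixed hyperparameters, and positive noise variances. The three variance estimates used there converge in probability to positive constants as $\min_in_i\to\infty$, and they satisfy $p_i^-\le p_i$. Hence $\sum_ip_i\bar\varepsilon_i^2$ is bounded in probability, while $\beta_{p^+}\to\infty$ unless $\mathbf K=\mathbf 0$. The coverage probability therefore tends to one.

### 3.2 Empirical Uniform Bound for Symmetric Noise

We need two lemmas. Lemma 2 is the method of mixtures (de la Peña et al. 2004; Abbasi-Yadkori et al. 2011), with a Gaussian process as the mixing law, as in Chowdhury and Gopalan (2017) and Flynn and Reeb (2025). We prove it from Ville's inequality (Ville 1939): a nonnegative supermartingale starting at one ever exceeds $1/\delta$ with probability at most $\delta$. Lemma 3 handles the dependence between a sample mean and its weight. It rests on the idea of Efron (1969) of conditioning on the absolute values of symmetric observations.

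**Lemma 2** Let $\xi_1,\xi_2,\dots$ be independent, with $\mathbb Ee^{\lambda\xi_i}\le e^{q_i\lambda^2/2}$ for all $\lambda\in\mathbb R$ and constants $q_i>0$. With probability at least $1-\delta_1$, for all $k$ and all $u\in\mathscr H_k:=\operatorname{span}(K_{\mathbf x_1},\dots,K_{\mathbf x_k})$,
$$
Q_k(u):=2\sum_{i\le k}\xi_iu(\mathbf x_i)-\|u\|_q^2\le\beta_q^2 .
$$

*Proof.* Let $(G_i)$ be a centered Gaussian sequence with covariances $K(\mathbf x_i,\mathbf x_j)$, independent of $(\xi_i)$. By Tonelli's theorem,
$$
M_k=\mathbb E_G\exp\sum_{i\le k}\big(\xi_iG_i-q_iG_i^2/2\big)
$$
is a nonnegative supermartingale with $M_0=1$. A standard Gaussian element of the Euclidean space $\mathscr H_k$ has values at $\mathbf x_1,\dots,\mathbf x_k$ distributed as $G_1,\dots,G_k$. In an orthonormal basis of $\mathscr H_k$, the form $\|\cdot\|_q^2$ has matrix $\mathbf I+\boldsymbol\Phi^\top\mathbf D_q\boldsymbol\Phi$, where $\boldsymbol\Phi\boldsymbol\Phi^\top=\mathbf K$. Its determinant is $\det(\mathbf I+\mathbf D_q\mathbf K)$. Completing the square gives
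$$
M_k=(2\pi)^{-\dim\mathscr H_k/2}\int_{\mathscr H_k}e^{Q_k(u)/2}\,du=\det(\mathbf I+\mathbf D_q\mathbf K)^{-1/2}\exp\Big(\tfrac12\max_{u\in\mathscr H_k}Q_k(u)\Big).
$$
Ville's inequality finishes the proof. □

**Lemma 3** Let $n\ge2$ and $0<r\le1$. Let $\varepsilon_1,\dots,\varepsilon_n$ have fixed absolute values, not all zero, and independent fair signs. Write $\bar\varepsilon$ and $\widehat{\mathsf V}$ for their sample mean and variance, and $p=n/\widehat{\mathsf V}$. There are a constant $q>0$ and an event $E$ with $\mathbb P(E^c)\le2e^{-nr/8}$ such that:

(a) on $E$, the weight $p$ is finite and $q\le\frac{n-1}n(1+r)p$;

(b) the variable $\xi$, equal to $p\bar\varepsilon$ on $E$ and to zero elsewhere, satisfies $\mathbb Ee^{\lambda\xi}\le e^{q\lambda^2/2}$ for all $\lambda\in\mathbb R$.

*Proof.* The number $t=n^{-1}\sum_j\varepsilon_j^2$ is constant, and
$$
p=\frac{n-1}{t-\bar\varepsilon^2},\qquad \mathbb Ee^{\lambda\bar\varepsilon}=\prod_j\cosh(\lambda|\varepsilon_j|/n)\le e^{\lambda^2t/(2n)}.
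$$
Let $E=\{\bar\varepsilon^2\le rt/4\}$. The Chernoff bound gives $\mathbb P(E^c)\le2e^{-nr/8}$. On $E$,
$$
\frac{n-1}t\le p\le b:=\frac{n-1}{t(1-r/4)} .
$$
Set $q=b^2t/n$. Then (a) follows from $(1-r/4)^2(1+r)\ge(1-r/2)(1+r)\ge1$. Reversing all signs changes $\xi$ to $-\xi$, and $|\xi|\le b|\bar\varepsilon|$. Hence $\mathbb Ee^{\lambda\xi}=\mathbb E\cosh(\lambda\xi)\le\mathbb E\cosh(\lambda b\bar\varepsilon)\le e^{q\lambda^2/2}$. □

**Theorem 2** Suppose that each $\varepsilon_{ij}$ has the same law as $-\varepsilon_{ij}$, and that $\delta_2\le1/2$. Then $\mathbb P(\mathscr C)\ge1-\delta_1-\delta_2-\delta_3$. Assumption 1 is not required.

*Proof.* Put $\delta=\max\{\delta_2,\delta_3\}$ and $r_i=\sqrt{32\ln(2i/\delta)/(n_i-1)}$. By Lemma 4 in Appendix A, both $S_{\delta_2/k}(v_i)$ and $NM_{\delta_3/k}(v_i)$ are at least $(n_i-1)r_i$ when $k\ge i$. So (1) and (2) give, for every admissible $k\ge i$,
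$$
p_i^+\ge\frac{n_i-1}{n_i}(1+r_i)p_i,\qquad p_i^-\le(1-r_i)p_i. \tag{6}
$$

Condition on all the absolute values $|\varepsilon_{ij}|$; the signs are then independent and fair. If $r_i\ge1$, or if all noise terms at $\mathbf x_i$ vanish, no $k\ge i$ is admissible. We discard the design points from the first such index onward.

At each remaining point, Lemma 3 with $r=r_i$ provides $q_i$, $E_i$, and $\xi_i$. These do not depend on $k$, and the $\xi_i$ are independent. Since $n_ir_i\ge(n_i-1)r_i^2$,
$$
\sum_i\mathbb P(E_i^c)\le2\sum_{i\ge1}\Big(\frac\delta{2i}\Big)^4\le\delta .
$$
Thus, with probability at least $1-\delta_1-\delta$, all the $E_i$ occur and the conclusion of Lemma 2 holds.

On this event, let $k$ be admissible. Lemma 3(a) and (6) give $q_i\le p_i^+$ and $p_i^-\le2p_i-q_i$ for $i\le k$. Since $h\in\mathscr H_k$ and $\xi_i=p_i\bar\varepsilon_i$, identity (5) yields
$$
\|h\|_{p^-}^2\le2\|h\|_p^2-\|h\|_q^2=Q_k(h)\le\beta_q^2\le\beta_{p^+}^2 .
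$$
This is (4). Averaging over the absolute values completes the proof. □

**Remark 4** Theorem 2 covers the normal noise model of SK. The variance limits enter only through the algebraic inequalities (6), so we never need them to contain the true variances, which may even be infinite. The proof does use the constant $32$ in $v_i$. It makes no claim for the smaller normal-theory constants mentioned in Remark 3 of Zhang and Chen (2022).

## 4 COUNTEREXAMPLES

In this section we show that Assumption 1 alone is insufficient. Take $K\equiv1$ and $f=0$. Then (3) becomes
$$
|\widehat\mu|=\frac{|\sum_ip_i\bar\varepsilon_i|}{1+\sum_ip_i}\le\left(\frac{\ln(1+\sum_ip_i^+)-2\ln\delta_1}{1+\sum_ip_i^-}\right)^{1/2}. \tag{7}
$$
The variants in Remark 1 double the first logarithm or replace $p_i^+$ by $1/p_i^+$. Neither change affects the upper bounds on the right side used below.

The first example has a single design point. It uses a rare outcome, in the manner of Bahadur and Savage (1956).

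**Proposition 1** Let $k=1$, and fix any $n_1=n$ with $n-1>NM_{\delta_3}(32(n-1))$. There are continuous noise laws with variance proxy $2$ under which (7) has arbitrarily small probability.

*Proof.* Let $\varepsilon_{1j}=\chi_j-\theta+\gamma Z_j$, where the $\chi_j$ are Bernoulli$(\theta)$, the $Z_j$ are standard normal, all are independent, and $\theta,\gamma\in(0,1)$. A centered variable confined to an interval of length one has variance proxy $1/4$ (Hoeffding 1963). So this noise has proxy $1/4+\gamma^2\le2$.

With probability at least $1-n\theta$, all the $\chi_j$ vanish. In that case $p_1$, $p_1^+$, and $p_1^-$ equal $\gamma^{-2}$ times almost surely positive, finite functions of the $Z_j$. As $\gamma\to0$, the left side of (7) tends to $\theta$, while the right side is $O(\gamma\sqrt{\ln(1/\gamma)})$. By dominated convergence, the probability of (7) has limit superior at most $n\theta$. Finally, $\theta$ is arbitrary. □

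In this example the variance is much smaller than its proxy. The second example shows that requiring the two to be equal does not restore the theorem. It exploits the bias of sample-variance weighting under asymmetric noise, which Carroll and Cline (1988) studied in linear regression.

**Proposition 2** There is a bounded continuous noise law, with variance and variance proxy both equal to one, that has the following property. If it is used at all design points, with $n_i=n$ and $k=n^4$, then $k$ is almost surely admissible for large $n$, and the probability of (7) tends to zero as $n\to\infty$.

*Proof.* Take the law of Lemma 5 in Appendix A, which has $\mathbb E\varepsilon^3=0$ and $\kappa:=\mathbb E\varepsilon^5>0$. Both $S_{\delta_2/k}(v_i)$ and $NM_{\delta_3/k}(v_i)$ are $O(\sqrt{n\ln n})$, which gives admissibility.

At one design point, let $A=\bar\varepsilon$, $B=n^{-1}\sum_j(\varepsilon_j^2-1)$, and $\Delta=B-A^2$, so that $p=(n-1)/(1+\Delta)$. Set $Y=A/(1+\Delta)$ if $|\Delta|\le1/2$, and $Y=0$ otherwise.

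Both $A$ and $B$ are averages of bounded, independent, centered variables. By Hoeffding's inequality, each exceeds $a>0$ in absolute value with probability at most $2e^{-cna^2}$, for a constant $c>0$. Hence their $j$th absolute moments are $O(n^{-j/2})$, and $\mathbb P(|\Delta|>1/2)$ is exponentially small in $n$. On $\{|\Delta|\le1/2\}$, expand $(1+\Delta)^{-1}=1-\Delta+\Delta^2-\Delta^3+O(\Delta^4)$. Bounding the terms of total degree at least five in $(A,B)$ by Hölder's inequality gives
$$
\mathbb EY=\mathbb E\big[A-AB+A^3+AB^2-2A^3B-AB^3\big]+O(n^{-5/2}).
$$
The first three terms have mean zero, since $\mathbb E\varepsilon=\mathbb E\varepsilon^3=0$. The fourth has mean $n^{-2}\mathbb E[\varepsilon(\varepsilon^2-1)^2]=\kappa n^{-2}$. In the last two, every pairing of indices carries the factor $\mathbb E[\varepsilon(\varepsilon^2-1)]=0$, so only four equal indices contribute, giving $O(n^{-3})$. Therefore
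$$
\mathbb EY=\kappa n^{-2}+O(n^{-5/2}),\qquad \mathbb EY^2\le4/n .
$$

The average $\bar Y$ over the $n^4$ design points has standard deviation at most $2n^{-5/2}$. By Chebyshev's inequality and a union bound, with probability tending to one, $\bar Y\ge\kappa/(2n^2)$ and $|\Delta|\le1/2$ at every point. On this event,
$$
\widehat\mu\ge\frac{(n-1)k\bar Y}{1+2(n-1)k}\ge\frac{\kappa}{6n^2}.
$$
On the same event, (1) and (2) place all the $p_i^\pm$ between fixed positive multiples of $n$. The right side of (7) is therefore $O(n^{-5/2}\sqrt{\ln n})$, and (7) fails for large $n$. □

To summarize, the bound (3) is valid for all sub-Gaussian noise once the replication numbers exceed suitable thresholds. Proposition 1 shows that these thresholds must depend on the noise law beyond its variance proxy. Proposition 2 shows that they cannot in general stay bounded as design points are added, even for a single law. For symmetric noise, no threshold is needed beyond the one that makes the bound well defined. We have not determined the smallest sufficient replication numbers for asymmetric noise.

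## A APPENDIX

The functions in (1) are the stitched and normal mixture boundaries of Howard et al. (2021). Only their formulas are needed. For tuning constants $\eta,s>1$ and $m,\rho>0$,
$$
S_\delta(v)=k_1\sqrt{v\,l_\delta(v)}+4k_2\,l_\delta(v),\qquad l_\delta(v)=s\ln\ln\frac{\eta v}m+\ln\frac{\zeta(s)}{\delta\ln^s\eta},
$$
$$
NM_\delta(v)=\sqrt{2(v+\rho)\ln\Big(1+\frac1{2\delta}\sqrt{\frac{v+\rho}\rho}\Big)} .
$$
Here $k_1=(\eta^{1/4}+\eta^{-1/4})/\sqrt2$, $k_2=(\sqrt\eta+1)/2$, and $\zeta$ is the Riemann zeta function. In $S_\delta$, the argument $v$ is replaced by $m$ if $v<m$.

**Lemma 4** We have $NM_\delta(v)^2\ge v\ln(2/\delta)$ for $0<\delta<1$, and $S_\delta(v)^2\ge v\ln(2/\delta)$ for $0<\delta\le1/2$.

*Proof.* The first claim follows from $(1+1/(2\delta))^2\ge2/\delta$. For the second, $k_1^2\ge2$ and $2l_\delta(v)\ge2\ln(1/\delta)\ge\ln(2/\delta)$. □

**Remark 5** Zhang and Chen (2022) use $(\eta,s,m)=(2,1.4,1)$ and print the last term of $l_\delta$ as $\ln(\zeta(s)/\delta)\ln^s\eta$. For these constants, $\zeta(s)>2$ and $\ln^s\eta>1/2$. Hence either form of $l_\delta$ satisfies $2l_\delta(v)\ge\ln(2/\delta)$ for all $\delta\in(0,1)$ and $v\ge32$. With this tuning, Theorem 2 holds for both forms and without the restriction $\delta_2\le1/2$.

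**Lemma 5** There is a bounded random variable $\varepsilon$ with a density such that $\mathbb E\varepsilon=\mathbb E\varepsilon^3=0$, $\mathbb E\varepsilon^2=1$, $\mathbb E\varepsilon^5>0$, and $\mathbb Ee^{\lambda\varepsilon}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

*Proof.* Let $P_5$ be the Legendre polynomial of degree five. For small $\theta>0$, let $\varepsilon/\sqrt3$ have density $(1+\theta P_5(z))/2$ on $[-1,1]$. The moment conditions hold because $P_5$ is orthogonal to all polynomials of lower degree and $\int_{-1}^1z^5P_5(z)\,dz>0$.

Write $\mathbb Ee^{\lambda\varepsilon}=U(\lambda)+\theta J(\lambda)$, where $U(\lambda)=\sum_{j\ge0}3^j\lambda^{2j}/(2j+1)!$ corresponds to the uniform law. Comparing power series term by term shows that $\Gamma(\lambda):=e^{\lambda^2/2}-U(\lambda)\ge\lambda^4/20$. Near zero, $J(\lambda)=O(|\lambda|^5)$ by orthogonality. As $|\lambda|\to\infty$, $J(\lambda)=O(e^{\sqrt3|\lambda|})$ and $\Gamma(\lambda)\sim e^{\lambda^2/2}$. Thus $|J|/\Gamma$ is bounded on $\mathbb R\setminus\{0\}$, and $\theta J\le\Gamma$ once $\theta$ is small enough. □

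## REFERENCES

Abbasi-Yadkori, Y., D. Pál, and C. Szepesvári. 2011. "Improved algorithms for linear stochastic bandits". *Advances in Neural Information Processing Systems* 24:2312–2320.

Ankenman, B., B. L. Nelson, and J. Staum. 2010. "Stochastic kriging for simulation metamodeling". *Operations Research* 58:371–382.

Bahadur, R. R., and L. J. Savage. 1956. "The nonexistence of certain statistical procedures in nonparametric problems". *The Annals of Mathematical Statistics* 27:1115–1122.

Carroll, R. J., and D. B. H. Cline. 1988. "An asymptotic theory for weighted least-squares with weights estimated by replication". *Biometrika* 75:35–43.

Chowdhury, S. R., and A. Gopalan. 2017. "On kernelized multi-armed bandits". In *International Conference on Machine Learning*, 844–853. PMLR.

de la Peña, V. H., M. J. Klass, and T. L. Lai. 2004. "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws". *The Annals of Probability* 32:1902–1933.

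Durand, A., O.-A. Maillard, and J. Pineau. 2018. "Streaming kernel regression with provably adaptive mean, variance, and regularization". *Journal of Machine Learning Research* 19. arXiv:1708.00768.

Efron, B. 1969. "Student's t-test under symmetry conditions". *Journal of the American Statistical Association* 64:1278–1302.

Flynn, H., and D. Reeb. 2025. "Tighter confidence bounds for sequential kernel regression". In *International Conference on Artificial Intelligence and Statistics*. arXiv:2403.12732.

Hoeffding, W. 1963. "Probability inequalities for sums of bounded random variables". *Journal of the American Statistical Association* 58:13–30.

Howard, S. R., A. Ramdas, J. McAuliffe, and J. Sekhon. 2021. "Time-uniform, nonparametric, nonasymptotic confidence sequences". *The Annals of Statistics* 49:1055–1080.

Kirschner, J., and A. Krause. 2018. "Information directed sampling and bandits with heteroscedastic noise". In *Conference on Learning Theory*, 358–384. PMLR.

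Makarova, A., I. Usmanova, I. Bogunovic, and A. Krause. 2021. "Risk-averse heteroscedastic Bayesian optimization". *Advances in Neural Information Processing Systems* 34. arXiv:2111.03637.

Srinivas, N., A. Krause, S. M. Kakade, and M. Seeger. 2010. "Gaussian process optimization in the bandit setting: No regret and experimental design". In *International Conference on Machine Learning*. Full version arXiv:0912.3995.

Ville, J. 1939. *Étude critique de la notion de collectif*. Paris: Gauthier-Villars.

Wang, S., J. Xia, H. Wang, and S. H. Ng. 2026. "Principled design of expected improvement for continuous simulation optimization". arXiv:2610.18434.

Zhang, Y., and X. Chen. 2022. "Empirical uniform bounds for heteroscedastic metamodeling". In *Proceedings of the 2022 Winter Simulation Conference*. Institute of Electrical and Electronics Engineers, Inc.
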